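# Four Flips are Enough for Equalized Odds, Unless the Sensitive Attribute is Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Demographic Parity, the optimal fair classifiers at all fairness levels come from thresholding one bias score, so each individual's decision flips at most once as the constraint is tightened. Under Equalized Odds (EO), decisions can flip back. We ask how many flips per individual are needed, and how much accuracy is lost if only $r$ are allowed. When the sensitive attribute is observed, we show that four flips suffice to be exactly optimal at every level, for every distribution, and that three do not. When it is hidden, no fixed number suffices: the worst-case loss is $\Theta(1/r^2)$, and for a single score it equals $1/2$. For a composite criterion with $K\ge2$ constraints, the worst-case loss is $\Theta(\min\{1/r,\ K\log K/r^2\})$. The upper bounds need no margin, continuity or group-size assumptions.

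## 1 Introduction

One attraction of *post-processing* is that the fairness level $\delta$ can be changed after a model is deployed. The object being deployed is then a family of classifiers indexed by $\delta$, and it matters how this family treats a given person. An applicant who is admitted because the standard was tightened would not expect to be rejected when it is tightened again.

Chen, Klochkov and Liu (2024) show that the Bayes optimal fair classifier modifies the unconstrained one by a linear rule on a few instance-level *bias scores*. For Demographic Parity (DP) and Equality of Opportunity (EOp) there is one score. It ranks the individuals once and for all, and tightening the constraint moves down the ranking. For Equalized Odds there are two scores, with weights that depend on $\delta$. In a synthetic experiment (their Figure 1), they notice points that are modified at $\delta=0.15$ and restored at $\delta=0.01$, and conclude that no single score describes the optimal EO classifiers.

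This observation does not say how large the effect can be. A single score might still be nearly optimal, or decisions might have to oscillate many times. We ask: *how many times must an individual's decision flip along the accuracy–fairness trade-off, and what does it cost to allow only $r$ flips?* To our knowledge, this question has not been studied.

We make three contributions. Firstly, we show that if the sensitive attribute is available during inference, the answer for EO is exactly four flips. Secondly, we show that without the attribute, which is the setting bias scores were designed for, $r$ flips cost $\Theta(1/r^2)$ in the worst case. A single score can be forced down to the accuracy of a coin toss at a level where almost perfect accuracy is possible. Thirdly, we determine the worst-case cost for composite criteria up to absolute constants, jointly in $r$ and the number of constraints.

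### 1.1 Preliminaries

We follow the notation of Chen et al. (2024). The input is $X$, the target is $Y\in\{0,1\}$, and $\hat Y=\mathbf 1\{p(Y=1|X)>1/2\}$ is the unconstrained Bayes classifier. A classifier $\check Y$ may depend on $X$ and on an independent random seed $\xi$. Given $K$ pairs of groups of positive probability, the **composite criterion** is
$$CC(\check Y)=\|C(\check Y)\|_\infty,\qquad C_k(\check Y)=\Pr(\check Y=1\mid A_k=a_k)-\Pr(\check Y=1\mid A_k=b_k).$$
DP and EOp have $K=1$. **Equalized Odds** (Hardt et al., 2016) for a binary attribute $A$ has $K=2$. It compares $\{Y=y,A=0\}$ with $\{Y=y,A=1\}$, and we index its two coordinates by $y=0,1$.

Set
$$\eta(X)=|2p(Y=1|X)-1|,\qquad f_k(X)=(2\hat Y-1)\left[\frac{p(A_k=a_k|X)}{\Pr(A_k=a_k)}-\frac{p(A_k=b_k|X)}{\Pr(A_k=b_k)}\right].$$
The bias scores are $s_k=f_k/\eta$. In terms of the centered modification rule $u(X)=\frac12-\Pr(\check Y\ne\hat Y\mid X)\in[-\frac12,\frac12]$, we have
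$$Acc(\check Y)=\tfrac12+\mathbb E[\eta u],\qquad C(\check Y)=\mathbb E[fu].$$

Let $Acc^*(\delta)$ be the best accuracy subject to $CC\le\delta$. The attainable pairs $(Acc,C)$ form a compact convex set. Hence the optimum is attained, and $Acc^*:[0,1]\to[\frac12,1]$ is continuous, concave and non-decreasing. For $\delta>0$ the rule $u=0$ is strictly feasible, so Lagrangian duality gives
$$Acc^*(\delta)=\tfrac12+\min_{z\in\mathbb R^K}\Big\{\delta\|z\|_1+\tfrac12\mathbb E|\eta-z^\top f|\Big\}.\tag{1}$$
Write $g=\eta-z^\top f$. A feasible rule $u$ and weights $z$ are both optimal if and only if
$$u=\tfrac12\operatorname{sign}g\ \text{ a.s. on }\{g\ne0\},\qquad C_k=\delta\operatorname{sign}z_k\ \text{ whenever }z_k\ne0.\tag{2}$$
This is the linear modification rule of Chen et al. (2024). In that case, every feasible $u'$ satisfies
$$Acc^*(\delta)-Acc(u')=\mathbb E[g(u-u')]+z^\top\big(C(u)-C(u')\big)\ \ge\ \mathbb E\big[|g|\,|u-u'|\big].\tag{3}$$

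## 2 Fair classifiers with few flips

We call a family of classifiers $\check Y_\delta(X,\xi)$, $\delta\in[0,1]$, a *schedule* if $\check Y_1=\hat Y$ and $CC(\check Y_\delta)\le\delta$ for all $\delta$. An individual keeps the same seed at all levels. The schedule has *at most $r$ flips* if, for every $(x,\xi)$, the map $\delta\mapsto\check Y_\delta(x,\xi)$ changes value at most $r$ times. Its *loss* is
$$\sup_{\delta\in[0,1]}\ \big[Acc^*(\delta)-Acc(\check Y_\delta)\big].$$

Counting flips amounts to counting fixed scores. Let $S_1,\dots,S_r$ be the levels at which an individual's decision changes, padded with zeros. Then, apart from the convention at these levels,
$$\check Y_\delta\ne\hat Y\iff\text{an odd number of }S_1,\dots,S_r\text{ exceed }\delta.\tag{4}$$

**Example 1 (DP and EOp).** For $K=1$, thresholding the bias score is optimal by the Neyman–Pearson argument (Chen et al., 2024). Breaking ties by the seed gives a schedule with one flip and zero loss.

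Our first result shows that EO needs only a constant number of flips when the attribute is observed. It is proved in Appendix A and Example 2 below.

**Theorem 1.** *Consider EO, and suppose that $A$ is a function of $X$. Then there is a schedule with at most four flips and zero loss. There is such a distribution on seven points for which every schedule with at most three flips has positive loss.*

Now drop the assumption on $A$. For a given problem, take the infimum of the loss over schedules with at most $r$ flips. Let $\Delta_{EO}(r)$ be the supremum of this quantity over all EO problems, and $\Delta(r,K)$ its supremum over all problems with $K$ constraints. The next theorem is proved in Appendix B.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that for all $r\ge1$ and $K\ge2$,*
$$\frac{c_1}{r^2}\le\Delta_{EO}(r)\le\frac{c_2}{r^2},$$
$$c_1\min\Big\{\frac1r,\frac{K\log K}{r^2}\Big\}\le\Delta(r,K)\le c_2\min\Big\{\frac1r,\frac{K\log K}{r^2}\Big\}.$$
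*These two lower bounds hold even if only the population average of the number of flips is limited to $r$. Furthermore, $\Delta_{EO}(1)=\Delta(1,K)=1/2$.*

We now discuss the two settings separately.

**Equalized Odds with an observed attribute.** Let $p_{ya}=\Pr(Y=y,A=a)$ and
$$P=(-p_{00},\,p_{10}),\qquad Q=(p_{01},\,-p_{11}).$$
Suppose that $X$ takes finitely many values, which we call *types*. A type $x$ in group $a$ is described by the vector $v=(\Pr(X=x\mid Y=y,A=a))_{y=0,1}$, and these vectors sum to $(1,1)$ in each group. If type $v$ is accepted with probability $h_v$, the false and true positive rates of group $a$ are $\rho^a=\sum h_vv$, summed over that group. Up to the constant $\Pr(Y=0)$, the problem is
$$\max\ P^\top\rho^0-Q^\top\rho^1\qquad\text{s.t.}\qquad\|\rho^0-\rho^1\|_\infty\le\delta.\tag{5}$$
Set $L_v(z)=v^\top(P-z)$ in group 0 and $L_v(z)=v^\top(z-Q)$ in group 1. Then Eq. 2 becomes
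$$h_v=\mathbf 1\{L_v(z)>0\}\ \text{ if }L_v(z)\ne0,\qquad(\rho^0-\rho^1)_y=\delta\operatorname{sign}z_y\ \text{ if }z_y\ne0.\tag{6}$$
A type therefore flips when the optimal weights $z$ cross its line $L_v=0$. All these lines pass through $P$ or $Q$, and this is what limits the number of crossings.

**Example 2 (Four flips are needed).** We measure $P,Q,z$ in units of $1/50$, and $v,\rho,\delta$ in percent. Let $P=(-7,19)$ and $Q=(12,-12)$, with the following types.

- Group 0: $x_1=(13,99)$, $x_2=(2,1)$, $x_3=(85,0)$.
- Group 1: $x_4=(0,86)$, $x_5=(8,6)$, $x_6=(9,6)$, $x_7=(83,2)$.

Each row below is feasible and satisfies Eq. 6.

| $\delta$ | $z$ | accepted types | $\rho^0-\rho^1$ | $L_{x_2}(z)$ |
|---|---|---|---|---|
| $100$ | $(0,0)$ | $x_1,x_2,x_4$ | $(15,14)$ | $5$ |
| $13$ | $(3,0)$ | $x_1,x_4$ | $(13,13)$ | $-1$ |
| $8$ | $(0,4)$ | $x_1,x_2,x_4,x_5$ | $(7,8)$ | $1$ |
| $7$ | $(0,6)$ | $x_1,x_4,x_5$ | $(5,7)$ | $-1$ |
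| $2$ | $(-7,16.5)$ | $x_1,x_2,x_4,x_5,x_6$ | $(-2,2)$ | $2.5$ |

With at most three flips, every individual of type $x_2$ disagrees with one of the last four rows. At one of these levels at least a quarter of them disagree. By Eq. 3, the loss is at least $\frac14\cdot\frac1{5000}$.

**Hidden attributes and composite criteria.** If $A$ is uncertain given $X$, the lines need not pass through two common points, and the weights can cross one line arbitrarily often. In our EO lower bound, the four groups $(Y,A)$ have equal size, and optimal classification makes at least half of the population flip $8r-2$ times. This happens at roughly evenly spaced levels between $0$ and $3\%$. In contrast, the examples for the value $1/2$ and for large $K$ use very small levels $\delta$.

## 3 Methodology

The upper bounds in Theorem 2 are attained by interpolating a few optimal classifiers.

**Interpolation.** Choose knots $0=t_0<\dots<t_r=1$ and an optimal classifier $\check Y^{(i)}$ at each level $t_i$, with $\check Y^{(r)}=\hat Y$. Give each individual an independent uniform number $U\in(0,1]$. For $\delta\in[t_{i-1},t_i]$, output $\check Y^{(i)}$ if $U\le(\delta-t_{i-1})/(t_i-t_{i-1})$, and $\check Y^{(i-1)}$ otherwise.

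Convexity gives $CC\le\delta$, and each individual flips at most once per interval. The loss is the largest gap between $Acc^*$ and its chords. Placing the knots at equal increments of $Acc^*$ already gives
$$\Delta(r,K)\le\frac1{2r}.\tag{7}$$

**Choice of knots.** For a general bounded concave function, the order $1/r$ cannot be improved, because the function may keep growing over arbitrarily many dyadic scales of $\delta$. A trade-off curve with $K$ constraints cannot do this. Let $z^j$ be optimal weights at level $2^{-j}$, and set
$$\gamma_j=2^{-j}\|z^j\|_1,\qquad j\ge1.$$
This number bounds the accuracy gained between the levels $2^{-j}$ and $2^{-j+1}$.

**Lemma 1.** *For every distribution and every criterion with $K\ge2$ constraints,*
$$\sum_{j\ge1}\sqrt{\gamma_j}\ \le\ H_K:=\sqrt{\lceil2K\log_2K\rceil}+17.$$

To reach loss $\varepsilon$, we spend about $\sqrt{\gamma_j/\varepsilon}$ knots on the $j$-th scale. The details and the proof of the lemma are in Appendix B.1. Thus $O(\sqrt{K\log K/\varepsilon})$ stored classifiers reproduce the whole trade-off to within $\varepsilon$, however large the weights become. By Theorem 2, the better of these two choices of knots is optimal among all schedules, in the worst case and up to a constant.

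## 4 Related literature

Bayes optimal fair classifiers at a given level are characterized by Menon and Williamson (2018), Chen et al. (2024), Xian and Zhao (2024) and Yang et al. (2025). Zeng et al. (2024) give explicit EO thresholds for an observed attribute and prove convexity of the trade-off. The formulation in Eq. 5 goes back to Hardt et al. (2016), and to Cruz and Hardt (2024) for $\delta>0$. Taufiq et al. (2024) and Sakata and Fukuchi (2026) train models whose fairness level can be changed afterwards. These works do not bound the number of flips.

Apart from the experiment of Chen et al. (2024), the closest work is that of Hu and Chen (2020). They trace the solution path of a fairness-constrained SVM and show that welfare is not monotone in the level. Divol and Gaucher (2024) study whether optimal DP decision sets are nested as the misclassification cost varies.

Exact solution paths of parametric programs can be exponentially long (Gärtner et al., 2012; Mairal and Yu, 2012). Approximation with $O(1/\sqrt\varepsilon)$ pieces is classical, with constants that depend on slopes or on the parameter range (Rote, 1992; Giesen et al., 2012; Mairal and Yu, 2012). We use that argument within each dyadic scale. Nemesch et al. (2026) approximate right-hand-side parametric linear programs, with bounds that depend on the encoding length. Lemma 1 depends only on $K$, and our lower bound applies to all schedules, whether or not they are piecewise linear. Bounding the number of relevant scales by the dimension is similar in spirit to Vavasis and Ye (1996).

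## 5 Conclusion

We have determined how far Equalized Odds is from admitting a single bias score. With the sensitive attribute, four fixed scores describe an optimal classifier at every level. Without it, no fixed number of such scores does, and the worst-case cost of using $r$ of them is of order $1/r^2$. Our results concern the population problem. The corresponding question for rules fitted on a validation set is not treated here.

## A Proof of Theorem 1

Example 2 shows that three flips are not enough. For the upper bound, we prove a statement about planar paths, apply it to generic finite problems, and pass to the limit.

### A.1 A lemma on planar paths

Let $P_0<0<P_1$ and $Q_1<0<Q_0$. Let $R=[P_0,Q_0]\times[Q_1,P_1]$, so that $P$ is the upper left corner of $R$ and $Q$ is the lower right one. We name the quadrants NE, NW, SW and SE. Zeros are ignored when counting sign changes.

**Lemma 2.** *Let $\Gamma$ be a polygonal path in $R$ that starts at the origin and along which $\|z\|_1$ strictly increases. Suppose that each segment lies on a coordinate axis or on a line of negative slope through $P$ or $Q$. Let $L(z)=v^\top(P-z)$, where $v_0,v_1>0$ and $L(0)\ne0$. Then:*

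*(a) $\Gamma$ can meet $P$ or $Q$ only at its end;*

*(b) $L$ changes sign at most four times along $\Gamma$;*

*(c) if $L$ changes sign four times and $\Gamma$ ends at $P$, then $v_0-v_1$ has the sign of $L(0)$.*

*Proof.* In the open NW quadrant, the norm increases along a line of negative slope only in the up-left direction. So once $\Gamma$ enters this quadrant, it moves up-left until it ends. Similarly, once it enters the open SE quadrant, it moves down-right. Since $\Gamma\subset R$, this gives (a).

The reflection $(z_0,z_1)\mapsto(-z_1,-z_0)$, together with exchanging $v_0$ and $v_1$, preserves the hypotheses and negates $L$. We may therefore assume $L(0)>0$. The line $\ell=\{L=0\}$ then misses the closed SW quadrant.

Call $y\in\Gamma\cap\ell$ a *departure* if $L\ne0$ immediately after $y$, and call the sign of $L$ there the sign of the departure. If there are $m$ sign changes, there are departures $y^1,\dots,y^m$, in this order, with signs $-,+,-,\dots$.

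By (a), a departure is neither $P$ nor $Q$. The line through $P$ and the departure is $\ell$ itself, so the path must leave along an axis or along a line through $Q$.

- Along an axis it moves away from the origin, so the departure is negative.
- Along a line through $Q$, the departure has the sign of $L(Q)$ if it heads towards $Q$, and the opposite sign if it heads away.

Call a departure *late* if the path immediately after it lies in the open NW or SE quadrant, and *early* otherwise. Early departures precede late ones. The late ones either all head away from $Q$ (in NW) or all head towards $Q$ (in SE), so they have a common sign. Hence $y^1,\dots,y^{m-1}$ are early.

An early departure $y$, and the path just after it, lie in the closed NE quadrant, where the norm is $z_0+z_1$. It can therefore head towards $Q$ only if $\|y\|_1<Q_0+Q_1$, and away from $Q$ only if $\|y\|_1>Q_0+Q_1$. In particular, among early departures, "towards" never comes after "away".

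We claim that $y^4$, if it exists, is late. Otherwise $y^2,y^3,y^4$ all lie on the segment of $\ell$ in the closed NE quadrant. The norm is affine on this segment, so $y^3$ is strictly between the other two and is not on an axis. The departures $y^2,y^4$ are positive. Thus all three follow lines through $Q$, and their headings alternate because their signs do. This contradicts the previous paragraph. The claim follows, and it implies (b).

In the setting of (c), the path ends in NW, so $y^4$ heads away from $Q$. Then so does $y^2$, which has the same sign. Its direction $w$ satisfies $w_0<0<w_1$. We also have $w_0+w_1>0$ because $y^2$ is early, and $v^\top w<0$ because it is positive. Therefore $v_1w_1<-v_0w_0<v_0w_1$, so $v_0>v_1$. ∎

Exchanging the groups corresponds to $z\mapsto-z$ and $(P,Q)\mapsto(-Q,-P)$. The lemma thus applies to the types of both groups.

### A.2 The case of finitely many types

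Consider Eq. 5 with any $P,Q$ having the signs above. Call the problem *generic* if every type has $v_0,v_1>0$, $v_0\ne v_1$ and $L_v(0)\ne0$, and no two types in the same group are parallel.

**Lemma 3.** *A generic problem has a family of classifiers of the form of Eq. 4, with $r=4$ and $\hat Y=\mathbf 1\{L_v(0)>0\}$, with the following property. At every $\delta\in(0,1]$, its acceptance probabilities agree with those of an optimal solution on all but at most two types.*

*Proof.* Let $Z(\delta)$ be the set of minimizers of the dual objective
$$\delta\|z\|_1+\sum_v\max\{L_v(z),0\}.$$
Write $J(v)=v_1-v_0$, which sums to zero over each group. A rule that accepts the types with $v_1/v_0$ above a threshold, and rejects those below it, has $J(\rho)\ge0$. Indeed, it either accepts only types with $J>0$ or rejects only types with $J<0$. The reversed rule has $J(\rho)\le0$.

**Step 1 (the weights stay in $R$).** Let $z\in Z(\delta)$ and $w=P-z$, and apply Eq. 6 to an optimal solution.

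If $w_1<0$, then $z_1>0$, so group 0 has true positive rate at least $\delta$. Some type in it has $v^\top w\ge0$, which forces $w_0>0$. Conversely, if $w_0>0$, then $z_0<0$, so group 0 has false positive rate at most $1-\delta$. Some type in it has $v^\top w\le0$, which forces $w_1<0$.

If both inequalities hold, group 0 accepts the small ratios $v_1/v_0$ and group 1 accepts the large ones. Hence $J(\rho^0)\le0\le J(\rho^1)$. But Eq. 6 gives $J(\rho^0)-J(\rho^1)=2\delta$, a contradiction. Thus $z_0\ge P_0$ and $z_1\le P_1$. Exchanging the groups gives the other two sides of $R$.

**Step 2 (the weights trace a path).** Consider the arrangement formed by the axes and the lines $L_v=0$. Every convex term of the objective is affine on $Z(\delta)$, so $Z(\delta)$ is a bounded closed face of this arrangement. No line has slope $\pm1$, so the norm is strictly monotone along every edge.

The optimal value is concave and piecewise linear in $\delta$, and $\|z\|_1$ is a supergradient for every $z\in Z(\delta)$. Between consecutive breakpoints, $Z(\delta)$ therefore contains no edge and is one fixed vertex. List these vertices as $z^0,\dots,z^n$ in order of decreasing $\delta$. Here $z^0=0$, since the constraints are slack for $\delta>1$.

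At the breakpoint between $z^{i-1}$ and $z^i$, these are the points of least and greatest norm in $Z(\delta)$. Join them along the edges of that face. The resulting path satisfies the hypotheses of Lemma 2.

**Step 3 (decisions along the path).** On the interval where $z^i\notin\{P,Q\}$ is optimal, give type $v$ the decision $\mathbf 1\{L_v(z^i)>0\}$ if $L_v(z^i)\ne0$. Otherwise keep its previous decision. At a breakpoint, use the earlier vertex.

At most one type per group has $L_v(z^i)=0$. All other decisions agree with every optimal solution, by Eq. 6. By Lemma 2(b), nobody flips more than four times.

**Step 4 (the path ends in a corner).** By Lemma 2(a) and symmetry, it remains to treat the case where $z^n=P$ is optimal on $(0,\delta_*]$. Take an optimal solution at $\delta_*$. Both $z^{n-1}$ and $P$ are optimal weights there. So this solution agrees with our current decisions on all but at most two types, and it satisfies
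$$\rho^0-\rho^1=\delta_*(-1,1),\qquad J(\rho^1)\ge0.$$

In group 0, reject a fraction $\alpha$ of the accepted individuals with $J(v)>0$, and accept a fraction $\alpha'$ of the rejected individuals with $J(v)<0$. Both pools are nonempty, because $J(\rho^0)>0$. Increase $\alpha$ and $\alpha'$ from zero in the fixed ratio that preserves the coordinate sum of $\rho^0$. Then $\rho^0$ moves in the direction $(1,-1)$.

By the time either pool is exhausted, $J(\rho^0)\le0\le J(\rho^1)$. On the way, $\rho^0-\rho^1$ therefore runs through $\delta(-1,1)$ for all $\delta\in(0,\delta_*]$. Each of these solutions satisfies Eq. 6 with $z=P$, so it is optimal.

Apply the same fractions to our own decisions, choosing individuals by a uniform seed. The disagreement stays confined to the same two types. An individual receives at most one additional flip, and it is towards the decision $\mathbf 1\{v_0>v_1\}$. By Lemma 2(c), anyone who has already flipped four times holds this decision and is unaffected. ∎

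### A.3 Complete proof of Theorem 1

Write $p=p(Y=1|X)$ and $W=(p,A,\hat Y)\in[0,1]\times\{0,1\}^2$. Since $A$ is a function of $X$, the accuracy and both disparities are expectations of continuous functions of $(W,\check Y)$. The constants below may depend on the distribution.

For $n\ge2$, form types according to $A$, $\hat Y$, $\lfloor np\rfloor$ and an independent uniform label in $\{1,\dots,n\}$, discarding null types. Every type has $\|v\|_\infty\le1/n$. Averaging a classifier over types changes its accuracy and disparities by $O(1/n)$.

We make this finite problem generic by a perturbation of total size at most $1/n$. First decrease $P_0$ and increase $Q_0$ slightly, so that $L_v(0)<0$ where $\hat Y=0$ and $L_v(0)>0$ where $\hat Y=1$. Then perturb the vectors $v$, preserving these signs and the group sums.

Fix $\delta>0$. A constraint violation of $O(1/n)$ can be removed by mixing with a constant classifier, at a cost of $O(1/(n\delta))$. The value of the perturbed problem, plus $\Pr(Y=0)$, is thus at least $Acc^*(\delta)-o(1)$. Lemma 3 gives scores $S^{(n)}\in[0,1]^4$ whose classifiers satisfy, under the original distribution and for each fixed $\delta\in(0,1]$,
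$$CC\le\delta+o(1),\qquad Acc\ge Acc^*(\delta)-o(1).$$

By compactness, a subsequence of $(W,S^{(n)})$ converges in law to some $(W,S)$. Realize $S$ as a function of $W$ and an independent seed, and define $\check Y_\delta$ by Eq. 4. If $\delta>0$ is not an atom of any coordinate of $S$, the accuracy and disparities converge. For such $\delta$,
$$CC(\check Y_\delta)\le\delta,\qquad Acc(\check Y_\delta)\ge Acc^*(\delta).$$
These levels are dense and Eq. 4 is right-continuous in $\delta$, so both inequalities extend to $[0,1)$. Finally, $\check Y_1=\hat Y$. ∎

## B Proof of Theorem 2

### B.1 Upper bound

*Proof of Lemma 1.* By Eq. 1, $\|z^j\|_1$ is a supergradient of $Acc^*$ at $2^{-j}$. Hence $Acc^*(2^{-j})-Acc^*(2^{-j-1})\ge\gamma_j/2$, and $\sum_j\gamma_j\le1$.

Let $u^j$ be optimal at level $2^{-j}$. The matrix $M_{ij}=(z^i)^\top\mathbb E[fu^j]$ has rank at most $K$, and
$$M_{ii}=\gamma_i,\qquad|M_{ij}|\le\gamma_i2^{i-j},\qquad|M_{ij}|\le\tfrac12\mathbb E\eta+\tfrac12\mathbb E|\eta-(z^i)^\top f|\le1.$$
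These follow from Eq. 2, feasibility and Eq. 1, respectively.

Fix $\tau\in(0,1]$ and let $d=\lceil\log_2(16/\tau)\rceil$. We claim that at most $Kd$ indices have $\gamma_j\ge\tau$. Otherwise, choose $K+1$ such indices $j_0<\dots<j_K$ with gaps at least $d$, and set
$$B_{\mu\nu}=(4/\tau)^{\nu-\mu}\,M_{j_\mu j_\nu}/\gamma_{j_\mu}.$$
This matrix has unit diagonal. The two bounds on $|M_{ij}|$, used above and below the diagonal respectively, give $|B_{\mu\nu}|\le4^{-|\mu-\nu|}$. So $B$ is strictly diagonally dominant and has rank $K+1$. This is impossible, since $B$ is a submatrix of $M$ with rescaled rows and columns.

By the claim, the $n$-th largest $\gamma_j$ is at most $32\cdot2^{-n/K}$. Apply Cauchy–Schwarz to the largest $n_0=\lceil2K\log_2K\rceil$ terms to get
$$\sum_j\sqrt{\gamma_j}\le\sqrt{n_0}+\sqrt{32}\sum_{n>n_0}2^{-n/(2K)}\le\sqrt{n_0}+\frac{2\sqrt{32}}{\ln2}\le H_K.\qquad∎$$

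We now choose the knots. Fix $\varepsilon>0$. On $I_j=[2^{-j},2^{-j+1}]$ the slope of $Acc^*$ lies in $[0,2^j\gamma_j]$, so $Acc^*$ rises by at most $\gamma_j$.

If $\gamma_j>\varepsilon$, let $n_j=\lceil\sqrt{\gamma_j/\varepsilon}\rceil$. Put $n_j+1$ equally spaced knots in $I_j$, including its endpoints. Add at most $n_j-1$ knots where the slope passes a multiple of $2^j\gamma_j/n_j$. On each piece, the gap to the chord is at most the length times the variation of the slope, hence at most $\gamma_j/n_j^2\le\varepsilon$. This uses at most $2n_j\le4\sqrt{\gamma_j/\varepsilon}$ knots.

The rest of $[0,1]$ is a finite union of intervals. In each of them, put a knot whenever $Acc^*$ has risen by another $\varepsilon$. The number of these knots is at most
$$\sum_{\gamma_j\le\varepsilon}\gamma_j/\varepsilon\le\sum_{\gamma_j\le\varepsilon}\sqrt{\gamma_j/\varepsilon}.$$

After adding $0$ and $1$, there are at most $1+4H_K/\sqrt\varepsilon$ pieces, and the loss is at most $\varepsilon$. For $r\ge2$ we obtain
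$$\Delta(r,K)\le\frac{16H_K^2}{(r-1)^2}.$$
Together with Eq. 7 and $\Delta_{EO}(r)\le\Delta(r,2)$, this proves all the upper bounds.

### B.2 Simple lower bound for the case of one flip

We first show that finite linear programs can be realized as fair classification problems.

**Lemma 4.** *Let $e_i>0$ and $\phi_i\in\mathbb R^K$, and let $\pi$ be a probability vector with $\pi_i\ge e_i+\|\phi_i\|_\infty/2$. There is a problem with $K$ DP constraints, whose population splits into parts $i$ of probability $\pi_i$, such that $\eta=e_i/\pi_i$ and $f=\phi_i/\pi_i$ on part $i$. For $K=2$ there is also such an EO problem.*

*Proof.* Let $X=(i,\sigma)$, where $i\sim\pi$ and $\sigma$ is an independent uniform sign. For DP, let $Y,A_1,\dots,A_K$ be conditionally independent given $X$, with
$$p(Y=1|X)=\frac12\Big(1+\frac{\sigma e_i}{\pi_i}\Big),\qquad p(A_k=0|X)=\frac12\Big(1+\frac{\sigma\phi_{ik}}{2\pi_i}\Big).$$
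For EO, let
$$p(Y=y,A=a|X)=\frac14\Big(1+(2y-1)\frac{\sigma e_i}{\pi_i}+(1-2a)\frac{\sigma\phi_{iy}}{2\pi_i}\Big).$$
The groups have probabilities $1/2$ and $1/4$ respectively, and $2\hat Y-1=\sigma$. Substituting into the definitions gives $\eta$ and $f$. ∎

If $u_i$ denotes the mean of $u$ on part $i$, then $Acc=\frac12+\sum_ie_iu_i$ and $C=\sum_i\phi_iu_i$.

For $0<\theta<1/4$, take two parts with
$$\pi=(1-2\theta,2\theta),\qquad e=(1-4\theta,\theta),\qquad\phi_1=(\theta,\theta^2),\qquad\phi_2=(\theta,0).$$
At level $0$, feasibility forces $u_1=u_2=0$. With one flip, anyone modified at some level is still modified at level $0$. Hence $u_1,u_2\ge0$ at every level.

At $\delta=\theta^2/2$ we have $u_1+u_2\le\theta/2$, so the schedule has accuracy at most $\frac12+\frac\theta2$. However, $u=(\frac12,-\frac12)$ is feasible there and has accuracy $1-\frac{5\theta}2$. Letting $\theta\to0$ and using Eq. 7 gives $\Delta_{EO}(1)=1/2$. Repeating a constraint gives $\Delta(1,K)=1/2$ for all $K\ge2$.

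### B.3 Complete proof of the lower bound

The construction is a knapsack whose items enter one by one as $\delta$ grows. One large part of the population records the parity of the number of items, so its optimal decision keeps alternating.

**Step 1 (construction).** Set
$$n=\min\{\lfloor(K+1)/3\rfloor,\,8r\},\qquad m=\lceil8r/n\rceil,\qquad N=nm,$$
so that $8r\le N\le16r$. Set also
$$q=\min\{2,(2n)^{1/m}\},\quad\beta=\frac{q-1}{q+1}\le\frac13,\quad e=\frac1{20N},\quad\omega=\frac1{24N},\quad w_i=\omega q^{i-N}.$$
The parts are $0,1,\dots,N$ and $*$. Their accuracy coefficients are $e_0=1/4$, $e_1=\dots=e_N=e$ and $e_*=e\beta/2$.

Write $x_i=u_i+u_0$ for $i\in\{1,\dots,N,*\}$, and define the linear forms
$$B_k=\sum_{i=1}^{km}w_ix_i,\qquad T_k=\sum_{i=km+1}^Nx_i,\qquad D=\sum_{i=1}^N(-1)^{i-1}x_i-x_*.$$
The disparities are
$$B_k+\omega D,\quad B_k-\omega D\quad(1\le k\le n),\qquad B_k+w_{km+1}T_k\quad(1\le k<n).\tag{8}$$
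There are $3n-1\le K$ of them, and we repeat one to reach exactly $K$.

In each disparity, the coefficients of $u_1,\dots,u_N$ are at most $2\omega$ in absolute value. Those of $u_*$ and $u_0$ are at most $\omega$ and $(2N+1)\omega$. Summing over all parts,
$$\sum_i\big(e_i+\|\phi_i\|_\infty/2\big)\le\tfrac38+(2N+1)\omega\le\tfrac12.$$
Lemma 4 therefore applies with $\pi_*\ge1/2$. For $K=2$ it gives an EO problem.

**Step 2 (candidate rules and weights).** For $1\le j<N$, let $\delta_j=w_1+\dots+w_j$. Let $u^j$ be the rule with
$$u_0=\tfrac12,\qquad x_i=\mathbf 1\{i\le j\}\ \ (1\le i\le N),\qquad x_*=\mathbf 1\{j\text{ is odd}\}.$$
Then $D=0$. Since the $w_i$ increase, all forms in Eq. 8 lie in $[0,\delta_j]$, and those with $km\ge j$ equal $\delta_j$.

Take $k=\lceil(j+1)/m\rceil$, so that $j<km\le j+m$. We put nonnegative weights of total $\lambda=e(1+\beta)/w_{j+1}$ on the forms with index $k$. If $k<n$, the third form receives $e(1+\beta)/w_{km+1}\le\lambda/q$. The remaining weight is at least
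$$\lambda(1-1/q)=2e\beta/w_{j+1}\ge e\beta/\omega.$$
It can therefore be split between the first two forms so that
$$z^\top C=\lambda B_k+e(1+\beta)T_k+(-1)^{j-1}e\beta D.$$
This also holds for $k=n$, because $T_n=0$. The second condition of Eq. 2 holds by construction.

**Step 3 (optimality).** For the first condition of Eq. 2, we check the signs of $g_i=e_i-z^\top\phi_i$. Let $\zeta_i=q^{i-j-1}$ for $i\le km$, and $\zeta_i=1$ for $i>km$. For $1\le i\le N$,
$$g_i=e\big[1-(1+\beta)\zeta_i-(-1)^{i+j}\beta\big].$$
If $i\le j$, then $(1+\beta)\zeta_i\le1-\beta$, so $g_i\ge0$. If $i>j$, then $\zeta_i\ge1$, so $g_i\le0$.

At most $m$ of the $\zeta_i$ exceed $1$, and each is at most $q^m\le2n$. Thus $\sum_i\zeta_i\le3N$. The coefficient of $u_0$ in $D$ is $0$ or $-1$, so
$$g_0\ge\tfrac14-3Ne(1+\beta)-e\beta\ge\tfrac14-5Ne=0.$$
Finally, $g_*=e\beta/2+(-1)^{j-1}e\beta$. It is positive for odd $j$ and negative for even $j$, and $|g_*|\ge e\beta/2$.

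Hence $u^j$ and $z$ are optimal at level $\delta_j$. By Eq. 3, a classifier feasible at $\delta_j$ loses at least $e\beta/2$ times the fraction of part $*$ on which it disagrees with $u^j$.

**Step 4 (counting flips).** The decision that $u^j$ gives an individual in part $*$ alternates with $j$. Suppose this individual flips $F$ times along $\delta_1,\dots,\delta_{N-1}$. Then $N-2-F$ consecutive pairs of levels have no flip, and each such pair contains a disagreement. So there are at least $(N-2-F)/2$ disagreements.

If the population average of the number of flips is at most $r$, then $\mathbb E[F\mid *]\le2r$. Since $N\ge8r$, the mean number of disagreements in part $*$ is at least $N/4$. Averaged over the levels $\delta_j$, the loss is therefore at least
$$\frac{e\beta}8=\frac\beta{160N}\ge\frac\beta{2560\,r}.$$

It remains to bound $\beta$. If $n=8r$, then $m=1$ and $\beta=1/3$. Otherwise $n=\lfloor(K+1)/3\rfloor\ge K/4$ and $\ln(2n)\ge\frac12\ln K$, so
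$$\beta\ge\frac{\ln q}3=\frac13\min\Big\{\ln2,\frac{n\ln(2n)}N\Big\}\ge\frac13\min\Big\{\ln2,\frac{K\ln K}{128\,r}\Big\}.$$
This proves the lower bound for $\Delta(r,K)$, and the case $K=2$ proves it for $\Delta_{EO}(r)$. ∎
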